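# On Connection Graphs for Universal Machine Translation: One Pivot Is Optimal, and Long Paths Need Not Hurt

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal translation system is trained on the edges of a graph of language pairs and is then used on all pairs. When languages are invertible encodings of a common meaning, any connected graph suffices, and the known error bound grows linearly with path length. We study the same problem under cross-entropy loss when languages may lose information.

We first prove an impossibility theorem. For *every* graph, there are affine encoder-decoder languages in which all pairs can be translated with the same loss, yet any learner with unlimited data on the edges pays twice that loss on every unseen pair. This determines the best graph for each budget. With $K$ languages and $M\ge K-1$ pairs, the minimax factor is exactly $2-M/\binom K2$, and a single pivot language attains it.

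We then show that the minimax risk of each graph equals an entropy quantity, and that path length does not determine it. On some bounded-degree expanders the risk is proportional to the diameter. On other graphs, in which almost all pairs are at distance $L$, it is $O(L^{0.54})$ for arbitrary languages and $2+o(1)$ for affine ones.

## 1 Introduction

Multilingual translation systems now cover more than a thousand languages (Omnilingual MT Team, 2026), while parallel text exists for a small fraction of the pairs. The pairs with parallel text form a *connection graph*. The classical choice is a star centered at English, with the other pairs translated through this pivot (Utiyama and Isahara, 2007). Later systems add further edges and train one model on all of them (Fan et al., 2021), hoping to approach the quality of direct supervision.

Zhao, Hu and Risteski (2020) gave theoretical support to this hope. They assume that each language is an invertible encoding of a latent meaning. They show that a linear number of pairs then suffices, with an error bound that adds up along paths, and they recommend graphs with short paths. Natural languages are not invertible encodings, since one language omits a distinction of gender or tense that another must express. We ask two questions about such lossy languages:

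1. *How many edges must a connection graph have to guarantee nearly supervised quality, and which graph is best for a given budget?*
2. *Must errors accumulate in proportion to path length?*

We answer the first question exactly. The formal statements are Theorem 3.1 and Corollary 3.1.

**Theorem 1.1 (Impossibility, informal).** On every graph there are languages for which each unseen pair costs twice the supervised loss. Nearly supervised quality therefore requires nearly all $\binom K2$ pairs, and $o(K^2)$ pairs guarantee asymptotically no more than a star with $K-1$ edges.

The answer to the second question is no, even with no assumption on the languages. The formal statements are Theorems 4.1–4.3.

**Theorem 1.2 (Path length, informal).** The minimax risk of a graph is the largest possible ratio between the average conditional entropy over all pairs and the maximum over edges. It can be proportional to the diameter on an expander. On other graphs it is polynomially smaller than the average distance, and for affine languages these graphs are as good as a star.

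**Notation and Setup.** There are $K\ge3$ languages and a finite set $\mathcal X$ of sentences. A law $P$ on $\mathcal X^K$ generates parallel sentences $(X_1,\dots,X_K)$. We write $P_{uv}$ for the law of $(X_u,X_v)$ and $H$ for entropy, and $\log$ is in base 2. The symbol $\operatorname{avg}$ denotes the average over ordered pairs $u\ne v$.

A translator from $u$ to $v$ is a conditional distribution $q_{uv}$. The losses of a collection $q$ of translators are
$$\ell_{uv}(q;P)=\mathbb E_P[-\log q_{uv}(X_v\mid X_u)],\qquad \ell(q;P)=\operatorname{avg}\ell_{uv}(q;P).$$
They are linear in $P$. The minimum of $\ell_{uv}$ over $q$ is $H(X_v\mid X_u)$, the loss under unlimited direct supervision.

Let $\mathcal P_\delta$ be the set of laws with $H(X_v\mid X_u)\le\delta$ for **all** $u\ne v$. Let $G$ be a connected graph on the languages, with $|G|$ edges. A *learner on $G$* receives the exact laws $P_{uv}$ for $uv\in G$ and outputs, possibly at random, translators for all pairs. The minimax risk is
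$$R(G)=\sup_{\mathcal X,\ \delta>0}\ \inf_{\text{learner}}\ \sup_{P\in\mathcal P_\delta}\frac{\mathbb E\,\ell(q;P)}{\delta}.$$

We call $P$ *affine* if $\mathcal X$ is a vector space over a finite field and $P$ is uniform on an affine subspace of $\mathcal X^K$. Equivalently, each language is an affine image of one uniform latent vector. Restricting the definition to affine laws gives $R_{\rm aff}(G)\le R(G)$.

## 2 Related Work

**Zero-Shot Translation.** The closest works are Zhao, Hu and Risteski (2020) and Al-Shedivat and Parikh (2019). The former also treat randomized encoders, with a loss that runs the learned and true translators on the same random seeds. Our learners see only sentences. Their impossibility theorem rests on a mismatch between target-side marginals, which is absent from all our examples. Al-Shedivat and Parikh use the probabilistic model and loss adopted here. Under technical conditions, they show that zero-shot loss vanishes with the training loss for agreement-based training and for pivoting. Neither work gives a lower bound in terms of the graph, or a guarantee sublinear in path length.

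**Secret Sharing.** Distributions in which prescribed pairs of parties learn a secret, and other pairs learn nothing, are studied as forbidden-graph secret sharing. Liu, Vaikuntanathan and Wee (2017) obtained short shares, and Applebaum and Arkis (2018) obtained constant rate for long secrets. Theorem 3.2 is close in spirit to the latter. Theorem 3.1 needs more: all pairs must be equally dependent, and the gap must be exactly two. We use the spinor representation of a Clifford algebra (Chevalley, 1954), together with a greedy orthogonal representation in the style of Lovász, Saks and Schrijver (1989).

**Entropy and Metric Embeddings.** The duality between maximum entropy and minimax prediction is classical (Grünwald and Dawid, 2004). It turns our problem into one about embedding graphs in the conditional-entropy distance. Eskenazis, Mendel and Naor (2019) used barycenters to show that nonpositively curved spaces are not coarsely universal, and our affine bound is an analogue for subspaces. For general random variables we have no such barycenter and argue differently. Symmetrizing an embedding by means of Solecki's (2005) theorem follows Pestov (2008).

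## 3 An Impossibility Theorem for Every Graph

We begin with the baseline. *Pivoting* composes the true conditional distributions along a shortest path.

**Proposition 3.1.** For $P\in\mathcal P_\delta$, pivoting has $\ell_{uv}\le\delta\operatorname{dist}_G(u,v)$. On every graph, equality holds for all pairs under some affine $P\in\mathcal P_1$.

*Proof.* The composed probability is a sum over intermediate sentences. Keeping only the term with the true intermediate sentences gives the bound. For equality, let $z_1,\dots,z_K$ be independent fair bits and $X_u=(z_w)_{w\ne u}$. Each step of the path replaces one more bit by a coin flip. ∎

A learner that combines several paths can do much better on this example. The next construction defeats every learner.

### 3.1 A Fixed Graph

Fix a finite field $\mathbb F$ with $|\mathbb F|>K^2$. The first lemma turns an arrangement of linear maps into a hard learning problem.

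**Lemma 3.1.** Let $\gamma_1,\dots,\gamma_K$ be linear maps of rank $d$ on a finite-dimensional $\mathbb F$-space $\Lambda$. Let $d+m_{uv}$ be the rank of $z\mapsto(\gamma_uz,\gamma_vz)$. Suppose that $m_{uv}\le m$ on the edges of $G$ and $\dim\Lambda\ge d+m$. Put $\delta=m\log|\mathbb F|$.

Then there are affine laws $P_\theta\in\mathcal P_\delta$, indexed by $\theta\in\Lambda$, such that for uniform $\theta$ every learner on $G$ satisfies
$$\mathbb E\,\ell_{uv}(q;P_\theta)\ge m_{uv}\log|\mathbb F|\qquad\text{for all }u\ne v.$$

*Proof.* For an edge $uv$, the subspace $N_{uv}=\ker\gamma_u\cap\ker\gamma_v$ has codimension at most $d+m$. We build a subspace $W$ of dimension $d+m$ with $W+N_{uv}=\Lambda$ for every edge. Add one vector at a time, chosen outside the current $W$ and outside every $W+N_{uv}$ that is still proper. This is possible because fewer than $|\mathbb F|$ proper subspaces cannot cover $\Lambda$.

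Identify the image of each $\gamma_u$ with $\mathbb F^d$. Let $P_\theta$ be the law of $(\gamma_uZ)_u$, with $Z$ uniform on $\theta+W$. On an edge, $(X_u,X_v)$ is uniform on the whole image of $(\gamma_u,\gamma_v)$, whatever $\theta$ is. In particular, each $X_u$ has entropy $d\log|\mathbb F|$. The whole tuple has entropy at most $(d+m)\log|\mathbb F|$, so $P_\theta\in\mathcal P_\delta$.

The learner's input does not depend on $\theta$. By linearity, its expected loss is its loss under the average of the $P_\theta$. Under this average $Z$ is uniform on $\Lambda$, so $H(X_v\mid X_u)=m_{uv}\log|\mathbb F|$. ∎

A graph is *$k$-degenerate* if its vertices can be ordered so that each has at most $k$ earlier neighbors. The maximum degree is always a valid $k$.

**Lemma 3.2.** Let $G$ be any $k$-degenerate graph, not necessarily connected, and let $m=2^k$. There are linear maps $\gamma_u$ of rank $2m$ on a space of dimension $4m$ such that $m_{uv}=m$ on edges and $m_{uv}=2m$ on non-edges.

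*Proof.* Choose distinct $t_u\in\mathbb F$. We first find polynomials $p_u$ of degree at most $k+1$ with $p_u(t_u)=0$ and, for $u\ne v$,
$$p_u(t_v)+p_v(t_u)=0\iff uv\in G.\tag{1}$$
Proceed in the degeneracy order. At $u$, the required equalities prescribe at most $k+1$ values of $p_u$. Interpolate them, and add $c$ times the monic polynomial whose roots are these interpolation points. Each earlier non-neighbor rules out one value of $c$, so a valid $c$ exists.

Let $a_u=(1,t_u,\dots,t_u^{k+1})\in\mathbb F^{k+2}$. Any two of these vectors are linearly independent. View $p_u$ as the linear functional that takes $a_v$ to $p_u(t_v)$. Let $\Lambda$ be the exterior algebra of $\mathbb F^{k+2}$, which has dimension $4m$, and set
$$\gamma_uz=a_u\wedge z+\iota_{p_u}z,$$
where $\iota_p$ is contraction by $p$. Wedge operators anticommute and square to zero, as do contractions, and $\iota_p(a\wedge z)+a\wedge\iota_pz=p(a)z$. Therefore
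$$\gamma_u^2=0,\qquad\gamma_u\gamma_v+\gamma_v\gamma_u=\big(p_u(t_v)+p_v(t_u)\big)I.\tag{2}$$

Suppose an operator $T$ raises degree by at most $j$, and let $T_0$ be its part of degree exactly $j$. The top-degree component of a vector in $\ker T$ lies in $\ker T_0$. Hence $\operatorname{rank}T\ge\operatorname{rank}T_0$. Computing the ranks of the wedge operators in a basis containing $a_u$ and $a_v$ gives
$$\operatorname{rank}\gamma_u\ge2m,\qquad\operatorname{rank}(\gamma_u,\gamma_v)\ge3m,\qquad\operatorname{rank}\gamma_u\gamma_v\ge m.$$

The first bound is an equality because $\gamma_u^2=0$. On an edge, (1) and (2) show that both maps annihilate the image of $\gamma_u\gamma_v$, so their joint rank is exactly $3m$. On a non-edge, they show that the common kernel is zero, so the joint rank is $4m$. ∎

**Theorem 3.1 (Lower bound, fixed graph).** Let $G$ be connected and $k$-degenerate. There are $\delta>0$ and a finite family of affine laws $P_\theta$, with sentences of $O(2^k\log K)$ bits, such that:

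1. Under every $P_\theta$, we have $H(X_v\mid X_u)=\delta$ for all $u\ne v$.
2. For uniform $\theta$, every learner on $G$ has $\mathbb E\,\ell_{uv}(q;P_\theta)\ge2\delta$ on every non-edge.

*Proof.* Take $K^2<|\mathbb F|\le2K^2$ and apply Lemma 3.1 to the maps of Lemma 3.2. This gives the second claim.

For the first, note that $\dim W=3m$. The map $(\gamma_u,\gamma_v)$ has rank $3m$ on $W$ for every pair: on edges because $W+N_{uv}=\Lambda$, and on non-edges because it is injective. Each single map has rank $2m$ on $W$. ∎

**Corollary 3.1 (The optimal graph).** Every connected $G$ satisfies
$$R(G)\ge R_{\rm aff}(G)\ge2-|G|\big/\tbinom K2,$$
with equality if its diameter is at most two. Hence, for $K-1\le M\le\binom K2$,
$$\min_{|G|=M}R(G)=2-M\big/\tbinom K2,$$
and pivoting attains the minimum on any graph that contains a spanning star.

*Proof.* In Theorem 3.1, each edge costs at least $\delta$ and each non-edge at least $2\delta$, on average over $\theta$. Some $\theta$ is at least as bad as the average. Proposition 3.1 gives the matching upper bound. ∎

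**Remark.** The hard languages have a perfect interlingua. Encode a sentence by sampling $Z$ from its posterior, and decode by applying $\gamma_v$. This representation has the same law for every source language, and translating through it is optimal on every pair. The data on the edges simply do not identify the encoders and decoders. To guarantee a factor $1+\varepsilon$, a graph must contain a $1-\varepsilon$ fraction of all pairs. Appending a common random string to all sentences makes $\delta$ an arbitrarily small fraction of the sentence length and leaves the bound unchanged.

### 3.2 Adaptively Chosen Pairs

A learner might choose each pair after seeing the earlier ones. Measured against average supervised loss, the factor two persists.

**Theorem 3.2 (Lower bound, adaptive).** For each $K$ there is a sentence space with the following property. For every deterministic learner that adaptively requests at most $M$ of the laws $P_{uv}$, some affine $P$ satisfies
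$$\ell(q;P)\ \ge\ \frac{2}{1+M/\binom K2}\,\operatorname{avg}H(X_v\mid X_u)\ >\ 0.$$

*Proof.* Let $m=2^{K-1}$, $\mathcal X=\mathbb F^{2m}$ and $\delta=m\log|\mathbb F|$. Answer every request with the uniform law on $\mathcal X^2$, and let $q$ be the resulting output.

Apply Lemma 3.2 to the graph of pairs that were *not* requested. Set $X_u=\gamma_uZ+b_u$, with $Z$ uniform on $\Lambda$ and fixed shifts $b_u\in\mathcal X$. For all shifts, the requested pairs are uniform, so the answers were correct. Requested pairs have conditional entropy $2\delta$ and the others have $\delta$.

Averaged over independent uniform shifts, every pair is uniform. Thus some choice of shifts has $\ell(q;P)\ge2\delta$. ∎

**What Room Is Left?** Corollary 3.1 settles all graphs of diameter two. When paths are longer, there is a gap between the lower bound of about two and the average distance paid by pivoting. We show next that the risk can lie at either end.

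## 4 Minimax Risk on a Given Graph

### 4.1 An Entropy Formula and a Training Procedure

Let $\Gamma(G)$ be the least constant such that, for all finitely valued random variables,
$$\operatorname{avg}H(X_v\mid X_u)\le\Gamma(G)\max_{uv\in G}H(X_v\mid X_u).$$
The maximum is over both orientations of each edge.

**Theorem 4.1 (Minimax risk).** For every connected graph, $R(G)=\Gamma(G)$. Moreover, from $\delta$ and any translators $q^0$ on the oriented edges, one can construct translators $q$ for all pairs such that
$$\ell(q;P)\le\Gamma(G)\,\delta$$
for every $P$ under which each $q^0_{uv}$ has loss at most $\delta$.

The second statement covers finite corpora, because any supervised guarantee on the edges can be substituted into it. The procedure minimizes the worst-case loss over all $P$ compatible with that guarantee. The proof is in Appendix A.

### 4.2 Main Results: Path Length Does Not Determine the Risk

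An expander offers many routes between any two languages. This does not prevent accumulation.

**Theorem 4.2 (Accumulation on expanders).** There is an infinite family of bounded-degree expanders on which $R(G)$ and $R_{\rm aff}(G)$ are both $\Theta(\log K)$. Sentences of $O(\log^2K)$ bits suffice for the lower bound.

*Proof.* Let $\mathbb K=\mathbb F_2[t]/(\pi)$, where $\pi$ is irreducible of degree $2j$. Let $G$ be the Cayley graph of $\mathrm{SL}_3(\mathbb K)$ whose generators are the twelve elementary matrices with off-diagonal entry $1$ or $t$. These matrices generate $\mathrm{SL}_3(\mathbb F_2[t])$, which has property (T), so the graphs are expanders (see Bekka, de la Harpe and Valette, 2008). Their diameter is $O(\log K)$, and Proposition 3.1 gives the upper bound.

Let $U\subset\mathbb K^3$ consist of the vectors whose entries have degree less than $j$. It has dimension $3j$ over $\mathbb F_2$. Let $\gamma_g$ be the quotient map by $gU$. In the notation of Lemma 3.1,
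$$m_{gh}=3j-\dim(U\cap g^{-1}hU).$$
Each generator maps a subspace of $U$ of codimension at most one into $U$. Thus $m_{gh}\le1$ on edges.

The group is transitive on nonzero vectors, so for uniform $g$,
$$\mathbb E|U\cap gU|=1+\frac{(|U|-1)^2}{|U|^2-1}<2.$$
Jensen's inequality gives $\operatorname{avg}m_{gh}\ge3j-1$.

Extend scalars from $\mathbb F_2$ to a field of size in $(K^2,2K^2]$, which preserves ranks. Lemma 3.1 with $m=1$ gives $R_{\rm aff}(G)\ge3j-1$. Finally, $\log K=\Theta(j)$. ∎

Our main positive result goes in the opposite direction.

**Theorem 4.3 (Long paths with small risk).** There is an absolute constant $C$ with the following property. For every power of two $L\ge2$ and every $\varepsilon>0$, there is a graph $G$ of diameter $L$ in which all but an $\varepsilon$ fraction of the pairs are at distance $L$, and
$$R(G)\le C\,L^{0.54},\qquad|R_{\rm aff}(G)-2|\le\varepsilon.$$

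**Remark.** By Proposition 3.1, pivoting has worst-case risk at least $(1-\varepsilon)L$ on these graphs. Joint training therefore improves on it by an unbounded factor, with no generative assumption. For affine languages, the risk matches the lower bound that holds on every graph with $o(K^2)$ edges, however large $L$ is.

### 4.3 Proof of Theorem 4.3 for Arbitrary Languages

Consider a "core" of languages at mutual distance $r$, and "tips" at distance $r$ from the core. In a sufficiently symmetric graph, a tip is as predictable from the core as one more core member would be. Yet two tips may be at distance $2r$. This lets us double the distance without doubling the entropy.

Fix an integer $N$. For $r=1,2,4,\dots,L$, let $A_r$ be a metric space with $N$ core points and $N+1$ tips. Two tips are at distance $2r$, and all other pairs are at distance $r$. Let $(A,\rho)$ be the disjoint union of the $A_r$, with distance $2L$ between different parts. Call a set *$r$-equilateral* if its distinct points are all at distance $r$.

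**Lemma 4.1.** For every $\eta>0$ there is a graph $G$ of diameter $L$ on $K\ge1/\eta$ vertices, with all but an $\eta$ fraction of its pairs at distance $L$, and a random map $f$ from $A$ to its vertices, such that:

- (a) $\operatorname{dist}_G(f(a),f(b))\le\rho(a,b)$.
- (b) Isometric tuples of points of $A$ have images with the same joint law.
- (c) If $\rho(a,b)=2L$, then $f(a)$ and $f(b)$ are independent uniform vertices.

*Proof.* Solecki (2005) proved that every finite metric space $A$ is contained in a finite metric space $\Omega$ such that every isometry between subsets of $A$ extends to an isometry of $\Omega$.

Take such an $\Omega$ and independent $\xi_w$, $w\in\Omega$, uniform on $\{0,\dots,L\}$. For $a\in A$, put
$$F(a)=\max_{w\in\Omega}\big(\xi_w-\lceil\rho(a,w)\rceil\big)\in\{0,\dots,L\}.$$
Distances in $A$ are integers, so $F$ is 1-Lipschitz. It satisfies (b), since an isometry of $\Omega$ only permutes the $\xi_w$. In particular, all the $F(a)$ have one law $\mu$. This law is rational, and it has full support because all the $\xi_w$ may equal any given value.

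The term $w=a$ is nonnegative, so $F(a)$ depends only on the $\xi_w$ with $\rho(a,w)<L$. Values at distance $2L$ are therefore independent.

Choose a large $n$, and then a large integer $K$ such that $K\mu^{\otimes n}(x)$ is an integer for every $x\in\{0,\dots,L\}^n$. Create that many vertices with label $x$. Join two vertices when their labels differ by at most one in every coordinate. Distinct vertices with labels $x,x'$ are then at distance $\max(1,\|x-x'\|_\infty)$. This equals $L$ for all but a fraction at most $(1-\mu(0)\mu(L))^n$ of the pairs.

Finally, draw independent copies $F_1,\dots,F_n$ of $F$. Independently for each $a$, let $f(a)$ be a uniform vertex with label $(F_1(a),\dots,F_n(a))$. This map satisfies (a)–(c). ∎

Now let $P$ be any law with $H(X_v\mid X_u)\le\delta$ on the edges of this graph. For $S\subseteq A$, compute the entropy of $(X_{f(a)})_{a\in S}$ for each fixed $f$, and let $h(S)$ be its expectation over $f$. The function $h$ is monotone and submodular. By (b), it agrees on isometric sets.

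For $r=1,2,4,\dots,2L$, write $h_r(k)$ for its value on an $r$-equilateral set of size $k\le N+1$. For $1\le k,n\le N$, define
$$\Delta_r(k)=h_r(k+1)-h_r(k),\qquad\varphi_r(n)=\sum_{k=1}^n\Delta_r(k).$$
Monotonicity and submodularity give $0\le\Delta_r(k)\le\Delta_r(1)$. Properties (a) and (c) give
$$\Delta_1(1)\le\delta,\qquad\operatorname{avg}H(X_v\mid X_u)=\tfrac K{K-1}\Delta_{2L}(1).\tag{3}$$

**Lemma 4.2 (Doubling).** For $r\le L$ and $1\le k,n\le N$,
$$\varphi_{2r}(n)\le\varphi_r(k)+n\Delta_r(k).$$

*Proof.* In $A_r$, take a set $S$ of $k$ core points and a set $T$ of $n+1$ tips. For each $a\in T$, the set $S\cup\{a\}$ is $r$-equilateral. Therefore
$$h_{2r}(n+1)=h(T)\le h(S\cup T)\le h_r(k)+(n+1)\Delta_r(k)=h_r(k+1)+n\Delta_r(k).$$
Subtract the common value of $h$ on single points. ∎

We iterate this inequality with $k=\lceil n/3\rceil$, using the following weights. The calculation is in Appendix A.

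**Lemma 4.3.** Let $p=10^4$ and $w_k=\exp(-(\ln k)^2/(2p))$. For every $k\ge1$,
$$w_{3k-2}+\sum_{n=3k-2}^{3k}n(w_n-w_{n+1})\le1.45\,w_k.$$

The weights decrease from $w_1=1$ faster than any power of $k$. Take $N$ so large that $Nw_{N+1}\le10^{-3}$. Put $c_n=w_n-w_{n+1}$ for $n<N$ and $c_N=w_N$, and define
$$\Psi_r=\sum_{k=1}^Nw_k\Delta_r(k)=\sum_{n=1}^Nc_n\varphi_r(n).$$
By Lemma 4.2,
$$\Psi_{2r}\le\sum_{n=1}^Nc_n\Big(\varphi_r(\lceil n/3\rceil)+n\Delta_r(\lceil n/3\rceil)\Big).$$

The coefficient of $\Delta_r(k)$ on the right is at most the left side of Lemma 4.3, apart from an extra $Nw_{N+1}$ when $k=\lceil N/3\rceil$. Since $\Delta_r(k)\le\Delta_r(1)\le\Psi_r$, we obtain
$$\Psi_{2r}\le1.451\,\Psi_r\le2^{0.54}\,\Psi_r.$$
Consequently,
$$\Delta_{2L}(1)\le\Psi_{2L}\le(2L)^{0.54}\,\delta\sum_{k\ge1}w_k.$$
By (3), $\Gamma(G)\le CL^{0.54}$ with $C$ independent of $L$, $N$ and $\eta$. Theorem 4.1 gives the first bound in Theorem 4.3. ∎

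### 4.4 Proof of Theorem 4.3 for Affine Languages

We use the same graphs, with $N$ odd and large in terms of $L$ and $\varepsilon$. If $\eta\le\varepsilon$, Corollary 3.1 gives $R_{\rm aff}(G)\ge2-\varepsilon$. It remains to prove the upper bound.

**The Learner.** Given the edge laws of an affine $P\in\mathcal P_\delta$, let $Q$ be uniform on all tuples whose restriction to each edge $uv$ lies in the support of $P_{uv}$. Output the conditional distributions of $Q$.

The law $Q$ is affine, its support contains that of $P$, and it has the same edge laws. Each of its conditional probabilities is constant on its support. Hence $\ell_{uv}(q;P)=H_Q(X_v\mid X_u)$.

Let $\mathbb F$ be the underlying field. Consider the linear functionals on the direction space of $\operatorname{supp}Q$, and let $V_u$ be the subspace of those that factor through coordinate $u$. For subspaces $V,Y$, put
$$\partial(V\mid Y)=\dim V-\dim(V\cap Y).$$
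This satisfies the triangle inequality, and $H_Q(X_v\mid X_u)=\partial(V_v\mid V_u)\log|\mathbb F|$.

Put $m=\delta/\log|\mathbb F|$, and write $V_a$ for the random subspace $V_{f(a)}$. Property (a) gives $\partial(V_b\mid V_a)\le m\rho(a,b)$.

**A Stable Center.** For $S\subseteq A$ and an integer $s$, the function
$$Y\longmapsto s\dim Y-\sum_{a\in S}\dim(Y\cap V_a)$$
is submodular on the lattice of subspaces. It therefore has a smallest minimizer $Y_s(S)$. We claim that for $a\notin S$,
$$Y_s(S)\subseteq Y_s(S\cup\{a\})\subseteq Y_{s-1}(S).\tag{4}$$

This is the comparison principle of Topkis (1978). Let $Y$ be the smallest minimizer of a submodular $\Phi$, and let $Y'$ minimize $\Phi-\chi$, where $\chi$ is nondecreasing. Then
$$\Phi(Y\cap Y')-\Phi(Y)\le\Phi(Y')-\Phi(Y+Y')\le\chi(Y')-\chi(Y+Y')\le0,$$
so $Y\subseteq Y'$. Taking $\chi(Y)=\dim(Y\cap V_a)$ and then $\chi(Y)=\partial(Y\mid V_a)$ proves (4).

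**Doubling.** Let $n=N+1$ and $t=s/n$. Define
$$\operatorname{cost}_s(Y,V)=t\,\partial(Y\mid V)+(1-t)\,\partial(V\mid Y)=t\dim Y+(1-t)\dim V-\dim(Y\cap V).$$
If $|S|=n$, then $Y_s(S)$ minimizes the average cost over $S$. For an $r$-equilateral $S$ of size $n$ and $a\in S$, put
$$\psi_r(s)=\mathbb E\operatorname{cost}_s(Y_s(S),V_a),\qquad y_r(s)=\mathbb E\dim Y_s(S).$$
By (b), these do not depend on the choice of $S$ or $a$. By (4), $y_r$ is nonincreasing.

Comparing with $Y=V_a$ gives $\psi_r(s)\le rm$. For $t\in[1/4,1/2]$ we have $|\dim Y-\dim V|\le4\operatorname{cost}_s(Y,V)$, and so
$$|y_r(s)-\mathbb E\dim V_a|\le4rm.\tag{5}$$

Let $S_0$ be the core of $A_r$. We use $Y=Y_{s-1}(S_0)$ as a center for all $n$ tips. For each tip $a$, the set $S_0\cup\{a\}$ is $r$-equilateral of size $n$, and (4) gives
$$Y_s(S_0\cup\{a\})\subseteq Y\subseteq Y_{s-1}(S_0\cup\{a\}).$$
The left inclusion bounds $\dim(Y\cap V_a)$ from below, and the right one bounds $\dim Y$ from above. The tips are $2r$-equilateral, so
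$$\psi_{2r}(s)\le\psi_r(s)+t\big(y_r(s-1)-y_r(s)\big).$$

Let $J=\lfloor\sqrt n\rfloor\le n/4$. Average this inequality over $n/2-J<s\le n/2$, writing $\bar\psi_r$ for the average of $\psi_r$. After bounding $t$ by $1/2$, the last term telescopes, and (5) gives $\bar\psi_{2r}\le\bar\psi_r+4rm/J$. Summing over $r=1,2,4,\dots,L$ yields
$$\bar\psi_{2L}\le m(1+8L/J).$$

Finally, take a $2L$-equilateral set $S$ of size $n$, distinct $a,b\in S$, and $Y=Y_s(S)$. Since $t\le1/2$,
$$\mathbb E\,\partial(V_b\mid V_a)\le\mathbb E\,\partial(V_b\mid Y)+\mathbb E\,\partial(Y\mid V_a)\le\psi_{2L}(s)/t.$$
Averaging over $s$ and using (c), we get
$$\frac{\ell(q;P)}\delta\le\frac K{K-1}\cdot\frac{1+8L/J}{1/2-J/n}.$$
This is at most $2+\varepsilon$ when $N$ is large and $\eta$ is small. ∎

## 5 Discussion and Conclusion

For lossy languages, a fixed graph with a linear number of edges cannot guarantee supervised quality. The optimal tradeoff is exactly $2-M/\binom K2$: beyond a spanning star, each further corpus improves the worst-case guarantee only on its own pair. On graphs with longer paths, the risk is the entropy constant $\Gamma(G)$. It can match the path bound on an expander, and it can be polynomially smaller on other graphs.

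These results have limits. The lower bounds are worst-case over languages for a given graph, and do not cover graphs drawn at random after the languages are fixed. The sentences in Theorem 3.1 are short for sparse graphs, but their length is exponential in the degeneracy. The graphs and the constant in Theorem 4.3 are very large, and we do not claim that the procedure of Theorem 4.1 is efficient.

We also have no matching lower bound for the exponent $0.54$. Whether the risk can stay bounded as $L\to\infty$ for arbitrary languages, as it does for affine ones, is left open.

## References

- Al-Shedivat, M. and Parikh, A. P. Consistency by agreement in zero-shot neural machine translation. *NAACL*, 2019.
- Applebaum, B. and Arkis, B. On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate. *TCC*, 2018.
- Bekka, B., de la Harpe, P., and Valette, A. *Kazhdan's Property (T)*. Cambridge University Press, 2008.
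- Chan, T. H. and Yeung, R. W. On a relation between information inequalities and group theory. *IEEE Transactions on Information Theory*, 2002.
- Chevalley, C. *The Algebraic Theory of Spinors*. Columbia University Press, 1954.
- Eskenazis, A., Mendel, M., and Naor, A. Nonpositive curvature is not coarsely universal. *Inventiones Mathematicae*, 2019.
- Fan, A. et al. Beyond English-centric multilingual machine translation. *JMLR*, 2021.
- Grünwald, P. D. and Dawid, A. P. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 2004.
- Lovász, L., Saks, M., and Schrijver, A. Orthogonal representations and connectivity of graphs. *Linear Algebra and its Applications*, 1989.
- Omnilingual MT Team. Omnilingual MT: Machine translation for 1,600 languages. arXiv:2603.16309, 2026.
- Pestov, V. A theorem of Hrushovski–Solecki–Vershik applied to uniform and coarse embeddings of the Urysohn metric space. *Topology and its Applications*, 2008.
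- Solecki, S. Extending partial isometries. *Israel Journal of Mathematics*, 2005.
- Topkis, D. M. Minimizing a submodular function on a lattice. *Operations Research*, 1978.
- Utiyama, M. and Isahara, H. A comparison of pivot methods for phrase-based statistical machine translation. *NAACL*, 2007.
- Zhao, H., Hu, J., and Risteski, A. On learning language-invariant representations for universal machine translation. *ICML*, 2020. arXiv:2008.04510.

## A Deferred Proofs from Section 4

**Proof of Theorem 4.1.**

*Upper bound.* Let $\mathcal C$ be the set of laws under which every given edge translator has loss at most $\delta$. It is compact and convex, and we may assume it is nonempty. Each of its members has edge conditional entropies at most $\delta$, and hence average conditional entropy at most $\Gamma(G)\delta$.

Restrict $q$ to translators whose probabilities are all at least $\eta/|\mathcal X|$. On this compact convex set, $\ell$ is continuous, convex in $q$ and linear in $P$. The minimax theorem gives
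$$\min_q\max_{P\in\mathcal C}\ell(q;P)=\max_{P\in\mathcal C}\min_q\ell(q;P)\le\Gamma(G)\delta-\log(1-\eta).$$
For the last step, mix the conditionals of $P$ with the uniform law.

Let $\eta\to0$ and take a limit point of the minimizers. By lower semicontinuity, it has the claimed guarantee. Taking $q^0$ to be the true edge conditionals shows $R(G)\le\Gamma(G)$.

*Lower bound.* Take a law $P$ whose edge conditional entropies are at most $\delta>0$. It need not lie in $\mathcal P_\delta$. We will express a modification of it as a mixture of admissible laws that the learner cannot distinguish. By continuity we may take $P$ rational, at the cost of an arbitrarily small change in the entropies and in $\delta$. Implied constants below depend on $P$ and $K$.

Following Chan and Yeung (2002), choose a list of $n$ tuples with empirical law $P$ and order it uniformly at random. Let $Y_u$ be the resulting sequence of $u$-coordinates. For every set $S$ of languages, $Y_S$ is uniform on its support and has entropy $nH(X_S)+O(\log n)$.

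Let $h=\max_uH(Y_u)$. Append to $Y_u$ the first $\lceil h-H(Y_u)\rceil$ bits of one independent uniform string, shared by all languages. Call the result $Y'_u$, and let $P'$ be the joint law. Then $h\le H(Y'_u)<h+1$. The identity $H(Y_u)-H(Y_v)=H(Y_u\mid Y_v)-H(Y_v\mid Y_u)$ gives
$$H(Y'_v\mid Y'_u)=n\max\{H(X_v\mid X_u),H(X_u\mid X_v)\}+O(\log n).\tag{6}$$
Every pair is still uniform on its support. Each edge law therefore has at most $2^{h+n\delta+O(\log n)}$ atoms.

Consider the polytope of laws with the same edge laws as $P'$. Discard the tuples whose restriction to some edge has probability zero. On the remaining tuples, the polytope is defined by nonnegativity and one equation for each atom of each edge law. Each extreme point thus has at most $|G|\,2^{h+n\delta+O(\log n)}$ atoms, and total entropy at most $h+n\delta+O(\log n)$.

Each single language has entropy at least $h$ throughout the polytope. So all extreme points lie in $\mathcal P_{\delta'}$, where $\delta'=n\delta+O(\log n)$.

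Write $P'$ as a mixture of extreme points. The learner receives the same input under all of them. Its worst-case loss is therefore at least its loss under $P'$, which by (6) is at least $n\operatorname{avg}H(X_v\mid X_u)-O(\log n)$. Divide by $\delta'$, let $n\to\infty$, and take the supremum over $P$. This gives $R(G)\ge\Gamma(G)$. ∎

**Proof of Lemma 4.3.** Extend $w$ to real $x\ge1$ and put $\beta(x)=(\ln x)/p$. Then $-w'(x)=\beta(x)w(x)/x$. Since $\beta$ increases and $w$ decreases,
$$n(w_n-w_{n+1})\le\beta(n+1)\,w_n.$$
Write $b=\beta(k)$. As $3k+1\le4k$, the left side of the lemma is at most
$$w_{3k-2}\Big(1+3b+\frac{3\ln4}p\Big)\le w_{3k-2}(1+3b)e^{5/p}.$$
Also, using $2\ln k\le3k-2$,
$$\frac{w_{3k-2}}{w_k}\le\Big(\frac{3k-2}k\Big)^{-b}\le3^{-b}\exp\Big(\frac{2b}{3k-2}\Big)\le3^{-b}e^{1/p}.$$
The maximum of $3^{-b}(1+3b)$ over $b\ge0$ is $3^{4/3}/(e\ln3)<1.449$. Finally, $1.449\,e^{6/p}<1.45$. ∎
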